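\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\dn}{\partial_{\boldsymbol{n}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title[An elementary error analysis of the mixed residual method]{An elementary error analysis of the mixed residual method for biharmonic equations}
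\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the error bound of Bai, Gai and Lu for the mixed residual method (MIM), applied to the clamped biharmonic equation with a solution in a spectral Barron space. Testing the four residuals against explicit multipliers controls the error through Green's formulas alone. A uniform grid on the parameters of a single neuron then bounds both the approximation error and the generalization error. The proof applies to Lipschitz domains and improves the rates. For $m$ neurons and $n$ samples, the mean squared error is of order $m^{-1/2-1/(d+1)}+(\log n/n)^{1/2}$, in place of $m^{-1/2-1/(3d)}+n^{-1/4}$.
\end{abstract}

\maketitle

\section{Introduction}

Mesh-based solvers for partial differential equations (PDEs) become impractical as the dimension grows. This has motivated methods that train a neural network on randomly sampled points, such as the deep Ritz method \cite{EY} and physics-informed neural networks \cite{RPK}. For equations of high order, the mixed residual method (MIM) of \cite{LZCC} treats some derivatives of the solution as additional unknowns, so that only low-order derivatives of the networks enter the loss.

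A priori estimates for MIM were obtained for second-order equations in \cite{LTYZ,GFSD} and for a class of high-order equations in \cite{BCDS}. Recently, Bai, Gai and Lu \cite[Thm.~2.2]{BGL} treated the biharmonic equation with nonhomogeneous clamped boundary conditions. Their proof, whose plan is close to that of \cite{BCDS}, has three parts. First, the error is decomposed by a generalized C\'ea lemma based on \cite{ZMM}. Its hypotheses are checked with trace inequalities, a perturbation argument and an elliptic estimate. Second, an approximation theorem in $H^3$ is derived, following \cite{XLH}, from a metric entropy estimate and a theorem of Makovoz \cite{Mak}. Third, the Rademacher complexities of the networks and of each part of the loss are estimated by contraction.

In this work we prove the same error bound without these tools. The argument rests on two observations.
\begin{enumerate}
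\item Pairing the four residuals with explicit multipliers gives a quadratic form that dominates the squared error with constant one. By the Cauchy--Schwarz inequality, the empirical version of this form is controlled by the empirical loss. This is the whole error decomposition.
\item The value, normal derivative and Laplacian of a neuron are Lipschitz in its $d+1$ parameters. Rounding the parameters to a grid therefore reduces the approximation error to a variance. Since the form is quadratic, the same rounding reduces the generalization error to a maximum over finitely many pairs of neurons.
\end{enumerate}
Beyond calculus and basic probability, we quote only Hoeffding's bound for the maximum of finitely many sample means. Because the form is discretized before the Cauchy--Schwarz inequality is applied, no square root is taken of the generalization error. This accounts for the better rate in $n$.

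Several ingredients have known origins. Green's formula is combined with an a priori bound on the networks in \cite[Lem.~3.4]{BGL}. Testing against a linear image of the unknown is the classical multiplier method, which also underlies $T$-coercivity \cite{BCZ}. Approximation by sampling goes back to Maurey and Barron \cite{Bar}, and its improvement by a partition to \cite{Mak}; see also \cite{KB}. Our construction is a piecewise constant version of the splitting into an interpolant and a sampled remainder in \cite{SX}. The integral representation by Taylor's formula follows \cite{KB,XLH,BGL}, and passing from a convex hull to its generators is standard in learning theory \cite{BM}. For second-order equations, fast rates in $n$ have been obtained by localization in \cite{XLH}.

Section \ref{se2} fixes the notation and states the results. Section \ref{se3} contains the multiplier inequality and the error decomposition. Section \ref{se4} estimates the two resulting errors and completes the proof, and Section \ref{se5} concludes. The integral representation is verified in Appendix \ref{app}.

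\section{Set-up and Main results}\label{se2}

We use the method and the network class of \cite{BGL} without change. Throughout, $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$. In particular, this constant does not depend on $d$.

\subsection{Set-up of PDEs and MIM}
Let $\Omega\subset(0,1)^d$ be a Lipschitz domain with boundary $\Gamma$ and outer unit normal $\bn$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add a subscript $\Gamma$ for those of $L^2(\Gamma)$. The clamped problem reads
\begin{equation}\label{eq:pde}
\Delta^2u=f\quad\text{in }\Omega,\qquad u=g,\quad \dn u=h\quad\text{on }\Gamma .
\end{equation}
MIM approximates $(u,\Delta u)$ by a pair $(\varphi_0,\varphi_1)$. For a penalty parameter $\lambda>0$, its loss is
\begin{equation}\label{eq:loss}
\begin{aligned}
\cL(\varphi_0,\varphi_1)={}&\|\Delta\varphi_1-f\|^2+\|\Delta\varphi_0-\varphi_1\|^2\\
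&+\lambda\|\varphi_0-g\|_\Gamma^2+\lambda\|\dn\varphi_0-h\|_\Gamma^2 .
\end{aligned}
\end{equation}
Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_{\widehat n}$ be independent uniform samples from $\Omega$ and $\Gamma$, respectively. The empirical loss $\cL_n$ is obtained from \eqref{eq:loss} by the substitutions
\begin{equation}\label{eq:mc}
\int_\Omega F\ \longrightarrow\ \frac{|\Omega|}{n}\sum_{j=1}^nF(X_j),\qquad
\int_\Gamma F\ \longrightarrow\ \frac{|\Gamma|}{\widehat n}\sum_{j=1}^{\widehat n}F(Y_j).
\end{equation}

\subsection{Neural networks}
Let $z_+=\max\{z,0\}$ and $\sigma_3(z)=z_+^3$. A neuron is a function
\[
\rho_\theta(\bx)=\sigma_3(\bw\cdot\bx+t),\qquad
\theta=(\bw,t)\in\Theta:=\{\bw\in\mathbb{R}^d:|\bw|_1=1\}\times[-1,1).
\]
The networks of width $m$ and of infinite width, regarded as functions on $\overline\Omega$, are
\begin{align*}
\cF_m(B)&=\Big\{\sum_{i=1}^m\gamma_i\rho_{\theta_i}:\ \theta_i\in\Theta,\ \sum_{i=1}^m|\gamma_i|\le B\Big\},\\
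\cF_\infty(B)&=\Big\{\int_\Theta\rho_\theta\dd\mu(\theta):\ \mu\text{ a signed measure},\ |\mu|(\Theta)\le B\Big\}.
\end{align*}
Clearly $\cF_m(B)\subset\cF_\infty(B)$. Since $\sigma_3$ is $C^2$ and $\Theta$ is bounded, we may differentiate twice under the integral, and $\cF_\infty(B)\subset C^2(\overline\Omega)$.

For $\bx\in\overline\Omega$, the number $z=\bw\cdot\bx+t$ lies in $[-2,2]$ and is $1$-Lipschitz in $\theta$ for the $\ell^1$ norm. Moreover, the Euclidean norm $|\bw|$ is at most $1$, and
\[
\rho_\theta=z_+^3,\qquad \dn\rho_\theta=3(\bw\cdot\bn)z_+^2,\qquad \Delta\rho_\theta=6|\bw|^2z_+ .
\]
Hence, for each $A\in\{I,\dn,\Delta\}$,
\begin{equation}\label{eq:neuron}
|A\rho_\theta|\le12,\qquad |A\rho_\theta-A\rho_{\theta'}|\le30\,|\theta-\theta'|_1 .
\end{equation}
Here and below, pointwise bounds hold on $\overline\Omega$, or on $\Gamma$ when $\dn$ is involved.

\subsection{Main results}
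The spectral Barron space $\cB^s(\Omega)$ consists of the real functions $\phi$ on $\Omega$ for which
\[
\|\phi\|_{\cB^s(\Omega)}=\inf\int_{\mathbb{R}^d}(1+|\bxi|^2)^{s/2}|\hat\Phi(\bxi)|\dd\bxi<\infty .
\]
The infimum runs over the extensions $\Phi(\bx)=\int e^{i\bxi\cdot\bx}\hat\Phi(\bxi)\dd\bxi$ of $\phi$ to $\mathbb{R}^d$. As in \cite[Thm.~2.2]{BGL}, we assume that the solution $u^*$ belongs to $\cB^6(\Omega)$. Sufficient conditions on the data are given in \cite[Thm.~2.1]{BGL}, and are not needed here.

\begin{theorem}\label{thm}
There are absolute constants $c_0,C_0>0$ with the following property. Let $u^*\in\cB^6(\Omega)$ solve \eqref{eq:pde}, and let $B=c\|u^*\|_{\cB^6(\Omega)}$ with $c\ge c_0d^2$. For $m,n,\widehat n\ge1$, let $(\varphi_0^*,\varphi_1^*)$ be any measurable minimizer of $\cL_n$ over $\cF_m(B)\times\cF_m(B)$. Then the error
\[
\cE:=\|\varphi_0^*-u^*\|_{H^1(\Omega)}^2+\|\varphi_1^*-\Delta u^*\|^2+\|\Delta\varphi_1^*-\Delta^2u^*\|^2
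\]
satisfies
\begin{equation}\label{eq:main}
\EE\,\cE\le C_0\,\kappa\,d\,B^2\Big(m^{-(\frac12+\frac1{d+1})}+\sqrt{\frac{\log(2N)}{N}}\,\Big),
\end{equation}
where $N=\min\{n,\widehat n\}$ and $\kappa=\sqrt{(1+\lambda|\Gamma|)(1+|\Gamma|/\lambda)}$.
\end{theorem}

In \cite{BGL} the two sample sizes are taken to be of the same order. In that case we recover \cite[Thm.~2.2]{BGL}, with a constant whose explicit dependence on $d$ is polynomial.

\begin{corollary}\label{cor}
Assume in addition that $\widehat n\ge\beta n$ for a fixed $\beta\in(0,1]$. Put
\[
K=\max\{\|u^*\|_{\cB^6(\Omega)},\|f\|_{L^\infty(\Omega)},\|g\|_{L^\infty(\Gamma)},\|h\|_{L^\infty(\Gamma)}\}
\]
and $C=C_0\kappa dc^2\beta^{-1/2}\|u^*\|_{\cB^6(\Omega)}$. Then, for all $m,n\ge1$,
\begin{equation}\label{eq:cor}
\EE\,\cE\le C\|u^*\|_{\cB^6(\Omega)}\,m^{-(\frac12+\frac1{3d})}+\epsilon_nKn^{-\frac14},
\end{equation}
where $\epsilon_n=Cn^{-1/4}\sqrt{\log(2n)}$. In particular, $\epsilon_n\le2C$ for every $n$, and $\epsilon_n\le1$ for all $n$ beyond a threshold independent of $m$.
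\end{corollary}

\begin{remark}
The statement in \cite{BGL} is printed with $1$ in place of $\epsilon_n$, although the proof there produces a constant factor. Such a factor, or a threshold on $n$, is necessary, even if $C$ depends on $u^*$. To see this, fix $n$ and take $u^*\equiv a>0$, so that $K=a\|1\|_{\cB^6(\Omega)}\ge a$. On $\overline\Omega$ we have
\[
1=\frac{32}{3}\sum_{j=0}^3(-1)^{3-j}\binom3j\sigma_3\Big(x_1+\frac j4\Big),
\]
so $u^*\in\cF_m(B)$ once $m\ge4$ and $c\ge86$. Let $\tau$ be the largest first coordinate of the points $X_j$, and let $\psi=\sigma_3(x_1-\tau)$. The pair $(a,a\psi)$ has zero empirical loss. Its expected error is at least $a^2\,\EE\|\psi\|^2$, which is positive because $\Omega$ is open. Letting $m\to\infty$ in the printed bound would give $a^2\,\EE\|\psi\|^2\le a\|1\|_{\cB^6(\Omega)}n^{-1/4}$, which fails for large $a$.
\end{remark}

\section{Coercivity and error decomposition}\label{se3}

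In this section we bound $\EE\,\cE$ by an approximation error and a generalization error.

\subsection{Coercivity}
In terms of $v=\varphi_0-u^*$ and $w=\varphi_1-\Delta u^*$, the four residuals in \eqref{eq:loss} are $\Delta w$ and $\Delta v-w$ in $\Omega$, and $v$ and $\dn v$ on $\Gamma$. We pair each of them with a multiplier:
\begin{equation}\label{eq:Q}
\begin{aligned}
\cQ(v,w)={}&(\Delta w,\ \Delta w+3v)-(\Delta v-w,\ 4v+3w)\\
&+(v,\ 3v-3\dn w)_\Gamma+(\dn v,\ 4v+3w)_\Gamma .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:coer}
For all $v,w\in C^2(\overline\Omega)$,
\[
\cQ(v,w)\ge\|v\|^2+\|\nabla v\|^2+\|w\|^2+\|\Delta w\|^2 .
\]
\end{lemma}

\begin{proof}
Green's formulas
\begin{gather*}
(\Delta w,v)-(\Delta v,w)-(v,\dn w)_\Gamma+(\dn v,w)_\Gamma=0,\\
-(\Delta v,v)+(\dn v,v)_\Gamma=\|\nabla v\|^2
\end{gather*}
turn \eqref{eq:Q} into
\[
\cQ(v,w)=\|\Delta w\|^2+\|\nabla v\|^2+3\big(\|\nabla v\|^2+\|v\|_\Gamma^2\big)+3\|w\|^2+4(v,w).
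\]
The divergence theorem for the field $\big((x_1-\frac12)v^2,0,\dots,0\big)$ gives
\[
\|v\|^2\le\tfrac12\|v\|_\Gamma^2+\|v\|\,\|\nabla v\|,
\qquad\text{hence}\qquad
\|v\|^2\le\|\nabla v\|^2+\|v\|_\Gamma^2 .
\]
Together with $4(v,w)\ge-2\|v\|^2-2\|w\|^2$, this proves the lemma.
\end{proof}

\subsection{Error decomposition}
Let $\cQ_n$ be obtained from \eqref{eq:Q} by the substitutions \eqref{eq:mc}, and define
\[
\cE_{\rm app}=\inf_{\varphi_0,\varphi_1\in\cF_m(B)}\cL(\varphi_0,\varphi_1),\qquad
\cE_{\rm gen}=\sup_{v,w\in\cF_\infty(2B)}|\cQ(v,w)-\cQ_n(v,w)| .
\]

\begin{lemma}\label{lem:dec}
If $u^*,\Delta u^*\in\cF_\infty(B)$, then
\[
\EE\,\cE\lesssim B\sqrt{1+|\Gamma|/\lambda}\,\sqrt{\cE_{\rm app}}+\EE\,\cE_{\rm gen}.
\]
\end{lemma}

\begin{proof}
The errors $v=\varphi_0^*-u^*$ and $w=\varphi_1^*-\Delta u^*$ lie in $\cF_\infty(2B)$. By Lemma \ref{lem:coer},
\[
\cE\le\cQ(v,w)\le\cQ_n(v,w)+\cE_{\rm gen}.
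\]
In the four pairings of \eqref{eq:Q}, the first entries are the residuals of $(\varphi_0^*,\varphi_1^*)$. The second entries have modulus $\lesssim B$ pointwise, by \eqref{eq:neuron}. Since $|\Omega|\le1$, the Cauchy--Schwarz inequality for the sums in \eqref{eq:mc} yields
\[
\cQ_n(v,w)\lesssim B\sqrt{1+|\Gamma|/\lambda}\,\sqrt{\cL_n(\varphi_0^*,\varphi_1^*)} .
\]
Finally, for any fixed $\varphi_0,\varphi_1\in\cF_m(B)$, minimality and Jensen's inequality give
\[
\EE\sqrt{\cL_n(\varphi_0^*,\varphi_1^*)}\le\sqrt{\EE\,\cL_n(\varphi_0,\varphi_1)}=\sqrt{\cL(\varphi_0,\varphi_1)} .\qedhere
\]
\end{proof}

\begin{remark}
If $(\varphi_0^*,\varphi_1^*)$ minimizes $\cL_n$ only up to $\delta>0$, the same proof applies with $\cE_{\rm app}+\delta$ in place of $\cE_{\rm app}$. Thus it is not essential that the minimum be attained.
\end{remark}

\section{Error bounds estimation}\label{se4}

Both errors are estimated by rounding. For an integer $k\ge1$, partition $[-1,1]^{d+1}$ into $k^{d+1}$ cubes of side $2/k$. In each cube that meets $\Theta$, choose one point of $\Theta$, called a grid point. Let $\pi_k\theta$ be the grid point in the cube containing $\theta$. Then $|\theta-\pi_k\theta|_1\le2(d+1)/k$, and \eqref{eq:neuron} gives
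\begin{equation}\label{eq:grid}
|A\rho_\theta-A\rho_{\pi_k\theta}|\lesssim d/k,\qquad A\in\{I,\dn,\Delta\}.
\end{equation}

\subsection{Bounds of the approximation error}
Barron functions are networks of infinite width. This follows from Taylor's formula, as shown in Appendix \ref{app}.

\begin{lemma}\label{lem:rep}
There is an absolute constant $c_1$ such that every $\phi\in\cB^4(\Omega)$ belongs to $\cF_\infty(c_1d^2\|\phi\|_{\cB^4(\Omega)})$.
\end{lemma}

To pass to finite width, we round every neuron and sample only the rounding error.

\begin{lemma}\label{lem:app}
If $u^*,\Delta u^*\in\cF_\infty(B/3)$, then
\[
\cE_{\rm app}\lesssim(1+\lambda|\Gamma|)\,d^2B^2\,m^{-1-\frac2{d+1}} .
\]
\end{lemma}

\begin{proof}
Let $\phi=\int\rho_\theta\dd\mu$ with $b:=|\mu|(\Theta)\le B/3$. We construct a random $\varphi\in\cF_m(B)$ such that, pointwise,
\begin{equation}\label{eq:var}
\EE|A\varphi-A\phi|^2\lesssim d^2B^2m^{-1-\frac2{d+1}},\qquad A\in\{I,\dn,\Delta\}.
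\end{equation}
If $m=1$ or $b=0$, then $\varphi=0$ suffices by \eqref{eq:neuron}. Otherwise set $p=\lfloor m/2\rfloor$ and $k=\lfloor p^{1/(d+1)}\rfloor$, so that $p\gtrsim m$ and $k\gtrsim m^{1/(d+1)}$. Write $\mathrm{d}\mu=b\,s\dd P$, where $P$ is a probability measure and $s$ takes the values $\pm1$. Draw $\theta_1,\dots,\theta_p$ independently from $P$, and put
\[
\varphi=\int_\Theta\rho_{\pi_k\theta}\dd\mu(\theta)+\frac bp\sum_{i=1}^ps(\theta_i)\big(\rho_{\theta_i}-\rho_{\pi_k\theta_i}\big).
\]
The only parameters that occur are the grid points and the $\theta_i$. There are at most $k^{d+1}+p\le m$ of them, and the coefficients have $\ell^1$ norm at most $3b\le B$. Thus $\varphi\in\cF_m(B)$. At each point, $A\varphi$ has mean $A\phi$. By independence and \eqref{eq:grid}, its variance is $\lesssim b^2d^2/(k^2p)$. This proves \eqref{eq:var}.

Apply the construction to $u^*$ and $\Delta u^*$ to obtain $\varphi_0$ and $\varphi_1$, with errors $v$ and $w$. Then
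\[
\cL(\varphi_0,\varphi_1)\le\|\Delta w\|^2+2\|\Delta v\|^2+2\|w\|^2+\lambda\|v\|_\Gamma^2+\lambda\|\dn v\|_\Gamma^2 .
\]
Since $\cE_{\rm app}\le\EE\,\cL(\varphi_0,\varphi_1)$, integrating \eqref{eq:var} over $\Omega$ and $\Gamma$ finishes the proof.
\end{proof}

\subsection{Estimation of the generalization error}
We use the following standard consequence of Hoeffding's lemma \cite[Lem.~2.2 and Sec.~2.5]{BLM}. If $Z_1,\dots,Z_n$ are independent and identically distributed, and $F_1,\dots,F_J$ are functions with $|F_i|\le M$, then
\begin{equation}\label{eq:hoeff}
\EE\max_{1\le i\le J}\Big|\EE F_i(Z_1)-\frac1n\sum_{j=1}^nF_i(Z_j)\Big|\le M\sqrt{\frac{2\log(2J)}{n}} .
\end{equation}

\begin{lemma}\label{lem:gen}
With $N=\min\{n,\widehat n\}$,
\[
\EE\,\cE_{\rm gen}\lesssim(1+|\Gamma|)\,d\,B^2\sqrt{\frac{\log(2N)}N}.
\]
\end{lemma}

\begin{proof}
Expanding \eqref{eq:Q} gives ten integrals over $\Omega$ or $\Gamma$, with coefficients of modulus at most $4$. Each integrand is a product $A\phi\cdot A'\phi'$, where $A,A'\in\{I,\dn,\Delta\}$ and $\phi,\phi'\in\{v,w\}$.

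Consider an integral over $\Omega$, and let $D(F)=\EE F(X_1)-\frac1n\sum_jF(X_j)$. Up to its coefficient, this integral contributes $|\Omega|\,D(A\phi\cdot A'\phi')$ to $\cQ-\cQ_n$. If $\mu,\mu'$ represent $\phi,\phi'\in\cF_\infty(2B)$, then Fubini's theorem gives
\begin{align*}
|D(A\phi\cdot A'\phi')|&=\Big|\iint D(A\rho_\theta\cdot A'\rho_{\theta'})\dd\mu(\theta)\dd\mu'(\theta')\Big|\\
&\le4B^2\sup_{\theta,\theta'\in\Theta}|D(A\rho_\theta\cdot A'\rho_{\theta'})| .
\end{align*}
The right-hand side does not depend on $v$ or $w$. By \eqref{eq:neuron} and \eqref{eq:grid}, replacing $\theta,\theta'$ with $\pi_N\theta,\pi_N\theta'$ changes the product $A\rho_\theta\cdot A'\rho_{\theta'}$ by $\lesssim d/N$, uniformly. At most $N^{2d+2}$ products then remain, each bounded by $144$. Since $n\ge N$, \eqref{eq:hoeff} yields
\[
\EE\sup_{\theta,\theta'}|D(A\rho_\theta\cdot A'\rho_{\theta'})|
\lesssim\frac dN+\sqrt{\frac{\log(2N^{2d+2})}{N}}
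\lesssim d\sqrt{\frac{\log(2N)}N}.
\]
The same argument applies to the integrals over $\Gamma$, with $Y_j,\widehat n,|\Gamma|$ in place of $X_j,n,|\Omega|$. Summing the ten bounds proves the lemma.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm}]
The Laplacian multiplies the Fourier transform by $-|\bxi|^2$. Hence both $u^*$ and $\Delta u^*$ have $\cB^4(\Omega)$ norm at most $\|u^*\|_{\cB^6(\Omega)}$. With $c_0=3c_1$, Lemma \ref{lem:rep} places them in $\cF_\infty(B/3)$. Inserting Lemmas \ref{lem:app} and \ref{lem:gen} into Lemma \ref{lem:dec}, we obtain
\[
\EE\,\cE\lesssim\kappa\,dB^2m^{-(\frac12+\frac1{d+1})}+(1+|\Gamma|)\,dB^2\sqrt{\frac{\log(2N)}N}.
\]
Since $\lambda+\lambda^{-1}\ge2$, we have $1+|\Gamma|\le\kappa$, and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In \eqref{eq:main}, use $d+1\le3d$, $\beta n\le N\le n$ and $\|u^*\|_{\cB^6(\Omega)}\le K$. This gives \eqref{eq:cor}. The factor $n^{-1/4}\sqrt{\log(2n)}$ is at most $2$ and tends to $0$.
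\end{proof}

\section{Conclusion}\label{se5}

The error bound for MIM on the clamped biharmonic problem follows from one multiplier inequality and from rounding the parameters of a neuron. The constant in \eqref{eq:main} depends on the domain only through the area of its boundary. The grid is cruder than the tools it replaces: Lemma \ref{lem:gen} carries a factor $d\sqrt{\log(2N)}$, where the Rademacher estimates of \cite{BGL} carry $\sqrt{\log(2d)}$. This stays within the polynomial dependence on $d$ asserted there, and the final rates in both $m$ and $n$ are faster. We do not claim that these rates are optimal.

\appendix
\section{Proof of Lemma \ref{lem:rep}}\label{app}

For $r>0$ and $z\in[-1,1]$, Taylor's formula at the point $-1$ reads
\begin{equation}\label{eq:taylor}
e^{irz}=e^{-ir}\sum_{j=0}^3\frac{(ir)^j}{j!}(z+1)^j+\frac{r^4}6\int_{-1}^1e^{-irt}\sigma_3(z+t)\dd t .
\end{equation}
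The four polynomials
\[
(z+t)^3=\sigma_3(z+t)-\sigma_3(-z-t),\qquad t\in\{0,\tfrac14,\tfrac12,\tfrac34\},
\]
span the polynomials of degree at most three, by the Vandermonde determinant. Each $(z+1)^j$ in \eqref{eq:taylor} is therefore a fixed linear combination of the eight functions $\sigma_3(\pm(z+t))$.

For $\bxi\ne0$ and $\bx\in\overline\Omega$, take $r=|\bxi|_1$ and $z=\bxi\cdot\bx/r\in[-1,1]$. Then \eqref{eq:taylor} becomes
\[
e^{i\bxi\cdot\bx}=\int_\Theta\rho_\theta(\bx)\dd\mu_{\bxi}(\theta).
\]
The complex measure $\mu_{\bxi}$ consists of eight atoms and a density in $t$. These are explicit, so $\mu_{\bxi}$ depends measurably on $\bxi$, and
\[
|\mu_{\bxi}|(\Theta)\lesssim\max\{1,|\bxi|_1\}^4\le d^2(1+|\bxi|^2)^2 .
\]
The lemma is trivial for $\phi=0$. Otherwise choose an extension $\Phi$ of $\phi$ with $\int(1+|\bxi|^2)^2|\hat\Phi|\dd\bxi\le2\|\phi\|_{\cB^4(\Omega)}$, and set $\mu=\operatorname{Re}\int\hat\Phi(\bxi)\,\mu_{\bxi}\dd\bxi$. Then $|\mu|(\Theta)\lesssim d^2\|\phi\|_{\cB^4(\Omega)}$. Since $\phi$ and $\rho_\theta$ are real, Fubini's theorem gives $\phi=\int\rho_\theta\dd\mu$. \qed

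\begin{thebibliography}{99}

\bibitem{BCDS}
M.~Bai, J.~Chen, R.~Du, and Z.~Sun, \emph{Error analysis of the deep mixed residual method for high-order elliptic equations}, Numer. Math. Theory Methods Appl. \textbf{18} (2025), 395--436.

\bibitem{BGL}
M.~Bai, K.~Gai, and S.~Lu, \emph{A mixed residual method for biharmonic equations in spectral Barron spaces}, arXiv:2607.23080 (2026).

\bibitem{Bar}
A.~R. Barron, \emph{Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory \textbf{39} (1993), 930--945.

\bibitem{BM}
P.~L. Bartlett and S.~Mendelson, \emph{Rademacher and Gaussian complexities: risk bounds and structural results}, J. Mach. Learn. Res. \textbf{3} (2002), 463--482.

\bibitem{BCZ}
A.-S. Bonnet-Ben Dhia, P.~Ciarlet Jr., and C.~M. Zw\"olf, \emph{Time harmonic wave diffraction problems in materials with sign-shifting coefficients}, J. Comput. Appl. Math. \textbf{234} (2010), 1912--1919.

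\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration inequalities: a nonasymptotic theory of independence}, Oxford University Press, 2013.

\bibitem{EY}
W.~E and B.~Yu, \emph{The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems}, Commun. Math. Stat. \textbf{6} (2018), 1--12.

\bibitem{GFSD}
K.~Gu, P.~Fang, Z.~Sun, and R.~Du, \emph{Error analysis of the mixed residual method for elliptic equations}, Numer. Math. Theory Methods Appl. \textbf{17} (2024), 534--554.

\bibitem{KB}
J.~M. Klusowski and A.~R. Barron, \emph{Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls}, IEEE Trans. Inform. Theory \textbf{64} (2018), 7649--7656.

\bibitem{LTYZ}
L.~Li, X.-C. Tai, J.~Yang, and Q.~Zhu, \emph{Priori error estimate of deep mixed residual method for elliptic PDEs}, arXiv:2206.07474 (2022).

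\bibitem{LZCC}
L.~Lyu, Z.~Zhang, M.~Chen, and J.~Chen, \emph{MIM: a deep mixed residual method for solving high-order partial differential equations}, J. Comput. Phys. \textbf{452} (2022), 110930.

\bibitem{Mak}
Y.~Makovoz, \emph{Random approximants and neural networks}, J. Approx. Theory \textbf{85} (1996), 98--109.

\bibitem{RPK}
M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis, \emph{Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations}, J. Comput. Phys. \textbf{378} (2019), 686--707.

\bibitem{SX}
J.~W. Siegel and J.~Xu, \emph{Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks}, Found. Comput. Math. \textbf{24} (2024), 481--537.

\bibitem{XLH}
X.~Xu, Y.~Li, and Z.~Huang, \emph{Refined generalization analysis of the deep Ritz method and physics-informed neural networks}, Proc. 42nd International Conference on Machine Learning, PMLR \textbf{267}, 2025; arXiv:2401.12526.

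\bibitem{ZMM}
M.~Zeinhofer, R.~Masri, and K.-A. Mardal, \emph{A unified framework for the error analysis of physics-informed neural networks}, IMA J. Numer. Anal. \textbf{45} (2025).

\end{thebibliography}

\end{document}
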